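\documentclass[10pt]{article}
\usepackage{latexsym,amssymb,amsmath,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb C}
\newcommand{\Herm}[1]{{\mathbb C}_{\rm H}^{#1}}
\newcommand{\ZZ}{{\cal Z}}
\newcommand{\RR}{{\mathscr R}}
\newcommand{\NN}{{\mathscr N}}
\newcommand{\diag}{{\rm diag}}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE A short proof of the formulas for the extremal ranks and inertias\\[1mm]
of a matrix-valued function under matrix equation restrictions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} {\small
Tian determined the largest and smallest rank and partial inertias of $A_1-B_1XB_1^*$ as $X$ runs over the common Hermitian solutions of $B_2XB_2^*=A_2$ and $B_3XB_3^*=A_3$. We give a short, self-contained proof of his theorem. The equations are read as prescribing a Hermitian form on two subspaces. After passing to an orthogonal complement, each extremal value is attained by a direct sum of blocks of order at most two. The proof uses no generalized inverses, no simultaneous decomposition of the given matrices, and no previously known extremal formula. It also yields Tian's formulas for the restriction $B_4X=A_4$.}

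\section{Introduction}

We use the following notation.
\begin{enumerate}
\item[] $\CC^{m\times n}$ is the space of complex $m\times n$ matrices, and $\Herm{m}$ consists of the Hermitian matrices of order $m$.
\item[] $A^*$, $r(A)$, $\RR(A)$ and $\NN(A)$ are the adjoint, rank, range and kernel of $A$. The partial inertias $i_+(A)$ and $i_-(A)$ count the positive and the negative eigenvalues of a Hermitian $A$.
\item[] Vector spaces are complex and finite-dimensional. Forms are conjugate-linear in the first variable, and $L^{-1}Y$ is the preimage of a subspace $Y$ under a linear map $L$.
\item[] When a Hermitian form $h$ on $V$ is understood and $Y,Z$ are subspaces of $V$, we write $\rho(Y,Z)$ for the rank of $h$ on $Y\times Z$. We write $\rho(Y)$ and $\nu_\pm(Y)$ for the rank and the partial inertias of $h$ on $Y\times Y$. The radical of $h$ is $\{x : h(x,V)=0\}$.
\end{enumerate}

Let $A_i\in\Herm{m_i}$ and $B_i\in\CC^{m_i\times n}$ for $i=1,2,3$, and let $A_4,B_4\in\CC^{m_4\times n}$. Two problems are considered.

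\begin{problem}\label{P1}
{\rm Find the extremal values of the rank and the partial inertias of $A_1-B_1XB_1^*$ over all $X\in\Herm{n}$ with $B_2XB_2^*=A_2$ and $B_3XB_3^*=A_3$.}
\end{problem}

\begin{problem}\label{P2}
{\rm Find the same values over all $X\in\Herm{n}$ with $B_4X=A_4$.}
\end{problem}

Tian solved both problems in \cite{T13}. The main theorem there, Theorem 3.3, answers Problem \ref{P1}. Its proof, the only earlier one we know, has three parts:
\begin{enumerate}
\item[(i)] a parametrization of the common solutions by Moore--Penrose inverses, quoted from \cite{T11};
\item[(ii)] two applications of the formulas of Liu and Tian \cite{LT} for the extremal ranks and inertias of $A-BXC-(BXC)^*$, whose extremizers come from a simultaneous decomposition of $A$, $B$ and $C$;
\item[(iii)] a series of block eliminations that remove the generalized inverses and a particular solution from the answer.
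\end{enumerate}
The main difficulty lies in the formulas quoted in (ii). We keep Tian's plan of optimizing in two stages, but prove everything that it needs. Part (i) becomes a remark on extending linear functionals (Lemma \ref{pull}). The formulas in (ii) are proved, in coordinate-free form, by pairing the entries of two diagonal matrices (Lemma \ref{core}). Part (iii) is replaced by the single identity (\ref{key}).

The formulas themselves are not new, and several of the tools have a history. Lemma \ref{core} is a completion result of the kind studied by Cohen and Dancis \cite{CD}, and its bounds are versions of the extended Poincar\'e inequalities used in that subject. The block diagonal problem to which we reduce it goes back to Cain and Marques de S\'a \cite{CS}. The pairing that maximizes the rank of such a completion appears, for symmetric matrices, in Rubei \cite{Ru}. Bases adapted to two subspaces are familiar from the projection lemma of Gahinet and Apkarian \cite{GA}. What we contribute is the short route from these ideas to the whole theorem.

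We take for granted Sylvester's law of inertia and the interlacing inequalities
\begin{equation}\label{inter}
0\leqslant \nu_\pm(V)-\nu_\pm(Y)\leqslant \dim V/Y \qquad (Y\subseteq V).
\end{equation}
The next two lemmas are classical; see \cite{MS,CC} for the first and \cite{Ma} for the second. Their proofs are short, so we include them.

\begin{lemma}\label{border}
Let $M\in\CC^{p\times q}$, $B\in\CC^{p\times s}$ and $C\in\CC^{q\times t}$, and let $M_0$ be a matrix of the form $x^*My$ restricted to $\NN(B^*)\times\NN(C^*)$. Then
$$
r\begin{bmatrix}M&B\\ C^*&0\end{bmatrix}=r(B)+r(C)+r(M_0).
$$
If $M=M^*$ and $C=B$, and $M_0$ is formed with the same basis on both sides, then
$$
i_\pm\begin{bmatrix}M&B\\ B^*&0\end{bmatrix}=r(B)+i_\pm(M_0).
$$
\end{lemma}

\begin{proof}
Change bases, by a congruence in the Hermitian case, so that $B$ and $C$ have the shape $\diag(I,0)$. Apart from zero rows and columns, the bordered matrix is then
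$$
\begin{bmatrix}M_{11}&M_{12}&I_{r(B)}\\ M_{21}&M_0&0\\ I_{r(C)}&0&0\end{bmatrix}.
$$
Use the last block column to remove $M_{12}$ and $\frac12M_{11}$, and the last block row to remove $M_{21}$ and the other half of $M_{11}$. In the Hermitian case this is a congruence. What remains is the direct sum of $M_0$ and $\left[\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right]$, which gives both formulas.
\end{proof}

\begin{lemma}\label{perp}
Let $h$ be a Hermitian form on $Y$, let $V_0\subseteq Y$, and put $Y'=\{y\in Y : h(V_0,y)=0\}$. Then
$$
\dim Y=\dim Y'+\rho(V_0,Y),\qquad
\nu_\pm(Y)+\nu_\mp(V_0)=\nu_\pm(Y')+\rho(V_0,Y).
$$
\end{lemma}

\begin{proof}
Let $M$ be a matrix of $h$, and let the columns of $J$ be a basis of $V_0$. Then $Y'=\NN(J^*M)$ and $\rho(V_0,Y)=r(MJ)$, which gives the first equality. For the second, apply Lemma \ref{border} to
$$
\begin{bmatrix}M&MJ\\ J^*M&0\end{bmatrix}
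=\begin{bmatrix}I&0\\ J^*&I\end{bmatrix}
\begin{bmatrix}M&0\\ 0&-J^*MJ\end{bmatrix}
\begin{bmatrix}I&J\\ 0&I\end{bmatrix}.
$$
\end{proof}

\section{The extremal ranks and inertias of $A_1-B_1XB_1^*$ subject to $B_2XB_2^*=A_2$ and $B_3XB_3^*=A_3$}

For subspaces $V_2,V_3$ of $V$, put $V_0=V_2\cap V_3$ and
$$
\ZZ(V;V_2,V_3)=\{\mbox{Hermitian forms on $V$ that vanish on } V_2\times V_2,\ V_3\times V_3 \mbox{ and } V_0\times V\}.
$$
We can always choose a decomposition
\begin{equation}\label{dec}
V=V_0\oplus E_2\oplus E_3\oplus F,\qquad V_2=V_0\oplus E_2,\qquad V_3=V_0\oplus E_3 .
\end{equation}
With respect to it, the members of $\ZZ(V;V_2,V_3)$ are the matrices
\begin{equation}\label{pattern}
\begin{bmatrix}0&0&0&0\\ 0&0&Z_1^*&Z_2^*\\ 0&Z_1&0&Z_3\\ 0&Z_2&Z_3^*&Z_4\end{bmatrix}=Z+Z^*,
\qquad
Z=\begin{bmatrix}0&0&0&0\\ 0&0&0&0\\ 0&Z_1&0&Z_3\\ 0&Z_2&0&\frac12Z_4\end{bmatrix},
\end{equation}
where $Z_1,Z_2,Z_3$ and $Z_4=Z_4^*$ are arbitrary.

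\begin{lemma}\label{pull}
For every linear map $L:Y\to V$, the pull-back $z\mapsto z(L\,\cdot\,,L\,\cdot\,)$ maps $\ZZ(V;V_2,V_3)$ onto $\ZZ(Y;L^{-1}V_2,L^{-1}V_3)$.
\end{lemma}

\begin{proof}
If $f$ and $g$ are linear functionals with $f(V_2)=0$ and $g(V_3)=0$, then the form
$$
\overline{f(x)}\,g(y)+\overline{g(x)}\,f(y)
$$
lies in $\ZZ(V;V_2,V_3)$. Splitting $Z$ in (\ref{pattern}) into its entries shows that every member is a sum of such forms. The same description holds on $Y$. Since $L$ induces an injection $Y/L^{-1}V_j\to V/V_j$, the functionals vanishing on $L^{-1}V_j$ are exactly the $f\circ L$ with $f(V_j)=0$.
\end{proof}

The following lemma is the heart of the proof. For $V_2=\NN(B^*)$ and $V_3=\NN(C)$ it expresses the formulas of \cite{LT} in terms of subspaces.

\begin{lemma}\label{core}
Let the Hermitian form $h$ run over a coset of $\ZZ(V;V_2,V_3)$. Then
\begin{align}
\min_h\nu_\pm(V)&=\rho(V_0,V)+\max_{j=2,3}\{\nu_\pm(V_j)-\rho(V_0,V_j)\},\label{c1}\\
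\max_h\nu_\pm(V)&=\min_{j=2,3}\{\nu_\pm(V_j)+\dim V/V_j\},\label{c2}\\
\max_h\rho(V)&=\min\Big\{\rho(V_0,V)+\dim V/V_0,\ \min_{j=2,3}\{\rho(V_j)+2\dim V/V_j\}\Big\},\label{c3}
\end{align}
and one form $h$ attains both minima in {\rm(\ref{c1})}. If $V_3\subseteq V_2$, the terms with $j=3$ can be omitted.
\end{lemma}

\begin{proof}
{\it The bounds.} The right-hand sides do not depend on $h$. Neither do the subspaces
$$
V'=\{x\in V : h(V_0,x)=0\},\qquad V_j'=V_j\cap V'\quad (j=0,2,3).
$$
For $j=2,3$ put $c_j=\rho(V_0,V)-\rho(V_0,V_j)$. Apply Lemma \ref{perp} to $Y=V$ and to $Y=V_j$, and subtract:
$$
\nu_\pm(V)-\nu_\pm(V_j)=c_j+\nu_\pm(V')-\nu_\pm(V_j'),\qquad
\dim V/V_j=c_j+\dim V'/V_j'.
$$
Thus the two inequalities
\begin{equation}\label{bounds}
c_j\leqslant\nu_\pm(V)-\nu_\pm(V_j)\leqslant\dim V/V_j
\end{equation}
are obtained by adding $c_j$ throughout
\begin{equation}\label{bounds'}
0\leqslant\nu_\pm(V')-\nu_\pm(V_j')\leqslant\dim V'/V_j',
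\end{equation}
which holds by (\ref{inter}). In particular, equality on either side of (\ref{bounds'}) gives equality on the same side of (\ref{bounds}). If $R$ is the radical of $h$, we also have
\begin{equation}\label{rad}
\rho(V)=\dim V-\dim R\leqslant\dim V-\dim(R\cap V_0)=\rho(V_0,V)+\dim V/V_0,
\end{equation}
with equality when $R\subseteq V_0$. By (\ref{bounds}) and (\ref{rad}), the right-hand side of (\ref{c1}) is a lower bound, and those of (\ref{c2}) and (\ref{c3}) are upper bounds. When $V_3\subseteq V_2$, the inequalities (\ref{bounds}) with $V_2$ in place of $V$ show that the terms with $j=3$ are redundant.

\smallskip
{\it Attainment.} By Lemma \ref{pull} for the inclusion $V'\to V$, the restriction of $h$ to $V'$ runs over a whole coset of $\ZZ(V';V_2',V_3')$. Decompose $V'=V_0'\oplus E_2\oplus E_3\oplus F$ as in (\ref{dec}). By the definition of $V'$, $h$ vanishes on $V_0'\times V'$. Choose bases in which $h$ has on $E_j$ a diagonal matrix $\Delta_j$ with entries in $\{1,-1,0\}$. The available restrictions to $V'$ are then all the Hermitian matrices
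$$
0\oplus\begin{bmatrix}\Delta_2&*&*\\ *&\Delta_3&*\\ *&*&\Delta\end{bmatrix},
$$
where the stars and $\Delta$ are free. We shall take $\Delta$ diagonal. To {\it pair} an entry $a$ of $\Delta_2$ with a diagonal entry $b$ of $\Delta_3$ or $\Delta$, with weight $t$, is to put $t$ in the two positions that link them. We use disjoint pairs and set all other starred entries to zero. The matrix is then a direct sum of blocks $\left[\begin{smallmatrix}a&t\\ t&b\end{smallmatrix}\right]$ and unpaired diagonal entries.

For (\ref{c1}), take $\Delta=0$. Pair as many nonzero entries of $\Delta_2$ as possible with equal entries of $\Delta_3$, with weight $1$. A pair of entries equal to $a=\pm1$ has eigenvalues $2a$ and $0$. Hence $\nu_\pm(V')=\max_j\nu_\pm(V_j')$ for both signs at once. For each sign, the left inequality in (\ref{bounds'}) is therefore an equality for some $j$.

For (\ref{c2}) with the sign $+$, take $\Delta=I$. Pair as many nonpositive entries of $\Delta_2$ as possible with nonpositive entries of $\Delta_3$, with weight $2$. Each pair has negative determinant, so it has exactly one nonpositive eigenvalue. Counting nonpositive eigenvalues gives
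$$
\dim V'-\nu_+(V')=\max_{j=2,3}\{\dim V_j'-\nu_+(V_j')\},
$$
so the right inequality in (\ref{bounds'}) is an equality for some $j$. For the sign $-$, replace $h$ by $-h$.

For (\ref{c3}), take $\Delta=I$, and assume by symmetry that $\Delta_2$ has at least as many zero diagonal entries as $\Delta_3$. Pair as many zeros of $\Delta_2$ as possible with diagonal entries of $\Delta_3$ and $\Delta$, with weight $1$, using the zeros of $\Delta_3$ first. Each pair is a nonsingular block, and all zeros of $\Delta_3$ are used. If all zeros of $\Delta_2$ are used too, the radical of $h$ on $V'$ is $V_0'$. Since $R\subseteq V'$, we get $R\subseteq V_0'$, and (\ref{rad}) is an equality. Otherwise every diagonal entry of $\Delta_3$ and $\Delta$ is paired with a zero of $\Delta_2$, so that $\rho(V')=\rho(V_2')+2\dim V'/V_2'$. Then the right inequality in (\ref{bounds'}) is an equality for $j=2$ and both signs, and hence $\rho(V)=\rho(V_2)+2\dim V/V_2$.
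\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 3.3]{T13}}]\label{main}
Let $A_i\in\Herm{m_i}$ and $B_i\in\CC^{m_i\times n}$ for $i=1,2,3$, and suppose that
$$
{\cal S}=\{X\in\Herm{n} : B_2XB_2^*=A_2,\ B_3XB_3^*=A_3\}
$$
is nonempty. Put $\phi(X)=A_1-B_1XB_1^*$ and
$$
P_1=\begin{bmatrix}A_1&B_1&0&0\\ B_1^*&0&B_2^*&B_3^*\end{bmatrix},\qquad
Q_1=\begin{bmatrix}A_1&0&0&B_1&B_1\\ 0&-A_2&0&B_2&0\\ 0&0&-A_3&0&B_3\\ B_1^*&B_2^*&B_3^*&0&0\end{bmatrix},
$$
and, for $\{j,k\}=\{2,3\}$,
$$
P_j=\begin{bmatrix}A_1&0&B_1\\ 0&-A_j&B_j\\ B_1^*&B_j^*&0\end{bmatrix},\qquad
Q_j=\begin{bmatrix}A_1&0&B_1&B_1\\ 0&-A_j&B_j&0\\ B_1^*&B_j^*&0&0\\ 0&0&0&B_k\end{bmatrix}.
$$
Then the following hold.
\begin{enumerate}
\item[{\rm(a)}] The maximum of $r[\phi(X)]$ over ${\cal S}$ is
$$
\min\left\{r[\,A_1,\,B_1\,],\ \ r(Q_1)-r\begin{bmatrix}B_2\\ B_3\end{bmatrix}-r(B_2)-r(B_3),\ \ r(P_2)-2r(B_2),\ \ r(P_3)-2r(B_3)\right\}.
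$$
\item[{\rm(b)}] The minimum of $r[\phi(X)]$ over ${\cal S}$ is
$$
2r[\,A_1,\,B_1\,]-2r(P_1)+2r(Q_1)+\max\{r(P_2)-2r(Q_2),\ r(P_3)-2r(Q_3),\ u_1,\ u_2\},
$$
where
$$
u_1=i_+(P_2)+i_-(P_3)-r(Q_2)-r(Q_3),\qquad u_2=i_-(P_2)+i_+(P_3)-r(Q_2)-r(Q_3).
$$
\item[{\rm(c)}] The maximum of $i_\pm[\phi(X)]$ over ${\cal S}$ is
$$
\min\{i_\pm(P_2)-r(B_2),\ i_\pm(P_3)-r(B_3)\}.
$$
\item[{\rm(d)}] The minimum of $i_\pm[\phi(X)]$ over ${\cal S}$ is
$$
r[\,A_1,\,B_1\,]-r(P_1)+r(Q_1)+\max\{i_\pm(P_2)-r(Q_2),\ i_\pm(P_3)-r(Q_3)\}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Put $T=\CC^{m_1}$, $U_j=\RR(B_j^*)$ for $j=2,3$, and $U=U_2+U_3$. With $L=B_1^*:T\to\CC^n$, define
$$
K=\NN(L),\qquad W_j=L^{-1}U_j,\qquad W_0=W_2\cap W_3,\qquad W=L^{-1}U .
$$
Regard $X\in{\cal S}$ as a form on $\CC^n$, and let $h$ be the form
$$
h(x,y)=x^*\phi(X)y=x^*A_1y-(Lx)^*X(Ly)
$$
on $T$. Its values on $K\times T$ do not depend on $X$.

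\smallskip
{\it The extremal values.} The two equations prescribe $X$ on $U_2\times U_2$ and $U_3\times U_3$, and nothing else. A form that vanishes on these two sets also vanishes on $(U_2\cap U_3)\times U$. So the restriction $X|_U$ runs over a coset of $\ZZ(U;U_2,U_3)$. Once $X|_U$ is fixed, $X$ runs over a coset of $\ZZ(\CC^n;U,0)$. Lemma \ref{pull}, applied to $L:W\to U$ and to $L:T\to\CC^n$, gives:
\begin{enumerate}
\item[(I)] $h|_W$ is determined by $X|_U$, and runs over a coset of $\ZZ(W;W_2,W_3)$;
\item[(II)] for fixed $X|_U$, the form $h$ runs over a coset of $\ZZ(T;W,K)$.
\end{enumerate}
Since $K\subseteq W$, Lemma \ref{core} shows that for fixed $X|_U$
\begin{align*}
\min\nu_\pm(T)&=\rho(K,T)-\rho(K,W)+\nu_\pm(W),\\
\max\nu_\pm(T)&=\nu_\pm(W)+\dim T/W,\\
\max\rho(T)&=\min\{\rho(K,T)+\dim T/K,\ \rho(W)+2\dim T/W\}.
\end{align*}
The right-hand sides depend on $X|_U$ only through $\nu_\pm(W)$ and $\rho(W)$, and are nondecreasing in these. Applying Lemma \ref{core} to (I), we obtain
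\begin{align}
\min_{X\in\cal S}i_\pm[\phi(X)]&=\rho(K,T)-\rho(K,W)+\rho(W_0,W)+\max_{j=2,3}\{\nu_\pm(W_j)-\rho(W_0,W_j)\},\label{g1}\\
\max_{X\in\cal S}i_\pm[\phi(X)]&=\min_{j=2,3}\{\nu_\pm(W_j)+\dim T/W_j\},\label{g2}\\
\max_{X\in\cal S}r[\phi(X)]&=\min\Big\{\rho(K,T)+\dim T/K,\ \ \rho(W_0,W)+\dim T/W_0+\dim T/W,\nonumber\\
&\hspace{1.6cm}\min_{j=2,3}\{\rho(W_j)+2\dim T/W_j\}\Big\}.\label{g3}
\end{align}
At each stage both minima are attained together, so one $X\in{\cal S}$ attains both minima in (\ref{g1}).

\smallskip
{\it Translation into block matrices.} Let
$$
G=\begin{bmatrix}B_1\\ B_2\\ B_3\end{bmatrix},\qquad
G_j=\begin{bmatrix}B_1\\ B_j\end{bmatrix},\qquad
C=\begin{bmatrix}B_1&B_1\\ B_2&0\\ 0&B_3\end{bmatrix}.
$$
Projection onto the first component maps $\NN(G^*)$, $\NN(G_j^*)$ and $\NN(C^*)$ onto $W$, $W_j$ and $W_0$, respectively. A subspace $\{x : Ex\in\RR(F)\}$ has codimension $r[\,E,\,F\,]-r(F)$, so
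\begin{equation}\label{codim}
\begin{aligned}
\dim T/K&=r(B_1),&\qquad \dim T/W&=r(G)-r\begin{bmatrix}B_2\\ B_3\end{bmatrix},\\
\dim T/W_j&=r(G_j)-r(B_j),&\qquad \dim T/W_0&=r(C)-r(B_2)-r(B_3).
\end{aligned}
\end{equation}
Let $J$ be $\{2\}$, $\{3\}$ or $\{2,3\}$. Suppose that $B_j^*x_j=-B_1^*x_1$ for every $j\in J$, and that $\sum_{j\in J}B_j^*y_j=-B_1^*y_1$. Substituting $A_j=B_jXB_j^*$ gives
\begin{equation}\label{key}
x_1^*A_1y_1-\sum_{j\in J}x_j^*A_jy_j
=x_1^*A_1y_1+x_1^*B_1X\sum_{j\in J}B_j^*y_j=h(x_1,y_1).
\end{equation}
Up to the order of block rows and columns, each matrix in the theorem is bordered as in Lemma \ref{border}. The borders are listed below; the first matrix has no lower border. On the kernels named in that lemma, the upper left corner gives the form $h(x_1,y_1)$. This follows from $x_1\in K$ in the first two rows of the table, and from (\ref{key}) in the other three. Pulling a form back along surjections preserves its rank and partial inertias, so Lemma \ref{border} gives the last column.
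$$
\begin{array}{c|c|c|l}
\mbox{matrix}&\mbox{right border}&\mbox{lower border}&\mbox{conclusion}\\ \hline
[\,A_1,\,B_1\,]&B_1& &r[\,A_1,\,B_1\,]=\rho(K,T)+r(B_1)\\
P_1&B_1&G^*&r(P_1)=\rho(K,W)+r(B_1)+r(G)\\
P_j&G_j&G_j^*&i_\pm(P_j)=\nu_\pm(W_j)+r(G_j)\\
Q_1&C&G^*&r(Q_1)=\rho(W_0,W)+r(C)+r(G)\\
Q_j&C&G_j^*&r(Q_j)=\rho(W_0,W_j)+r(C)+r(G_j)
\end{array}
$$
With these equalities and (\ref{codim}), formulas (\ref{g1}), (\ref{g2}) and (\ref{g3}) become (d), (c) and (a). Finally, since one $X$ minimizes both partial inertias, the minimal rank is the sum of the two values in (d). The sum of the two maxima in (d) is the maximum of the four pairwise sums, which is (b).
\end{proof}

Tian's criterion for three equations can be read off from (\ref{g1}).

\begin{corollary}[{\cite[Corollary 3.5]{T13}}]
Suppose that any two of the equations $B_iXB_i^*=A_i$, $i=1,2,3$, have a common Hermitian solution. Then all three have one if and only if $r(Q_1)=r(C)+r(G)$, with $C$ and $G$ as above.
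\end{corollary}

\begin{proof}
Solvability of the first equation gives $h=0$ on $K\times T$. The values of $h$ on $W_j\times W_j$ are the same for all solutions of the $j$th equation, and they vanish for a solution that also satisfies the first. By (\ref{g1}), the minimal rank of $\phi(X)$ is therefore $2\rho(W_0,W)=2[\,r(Q_1)-r(C)-r(G)\,]$.
\end{proof}

\section{The extremal ranks and inertias of $A_1-B_1XB_1^*$ subject to $B_4X=A_4$}

Problem \ref{P2} needs only one application of Lemma \ref{core}.

\begin{theorem}[{\cite[Theorem 4.1]{T13}}]\label{second}
Suppose that ${\cal S}=\{X\in\Herm{n} : B_4X=A_4\}$ is nonempty. Put $\phi(X)=A_1-B_1XB_1^*$ and
$$
M=\begin{bmatrix}A_1&B_1\\ A_4B_1^*&B_4\end{bmatrix},\qquad
N=\begin{bmatrix}A_1&B_1&0\\ B_1^*&0&B_4^*\\ 0&B_4&-A_4B_4^*\end{bmatrix}.
$$
Then
\begin{align*}
\max_{X\in\cal S}r[\phi(X)]&=r(M)-r(B_4),&\min_{X\in\cal S}r[\phi(X)]&=2r(M)-r(N),\\
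\max_{X\in\cal S}i_\pm[\phi(X)]&=i_\pm(N)-r(B_4),&\min_{X\in\cal S}i_\pm[\phi(X)]&=r(M)-i_\mp(N).
\end{align*}
\end{theorem}

\begin{proof}
Define $T$, $L$, $h$, $U_4$, $W_4$ and $G_4$ as in the proof of Theorem \ref{main}. The set ${\cal S}$ is a coset of $\ZZ(\CC^n;U_4,U_4)$, so by Lemma \ref{pull} the form $h$ runs over a coset of $\ZZ(T;W_4,W_4)$. Put $d=\dim T/W_4=r(G_4)-r(B_4)$. Since $\rho(W_4,T)\leqslant\rho(W_4)+d$, Lemma \ref{core} gives
$$
\min\nu_\pm(T)=\rho(W_4,T)-\nu_\mp(W_4),\qquad
\max\nu_\pm(T)=\nu_\pm(W_4)+d,\qquad
\max\rho(T)=\rho(W_4,T)+d,
$$
and the two minima are attained together. After its last two block rows and columns are interchanged, $N$ is the matrix $P_j$ belonging to the equation $B_4XB_4^*=A_4B_4^*$. Hence $i_\pm(N)=\nu_\pm(W_4)+r(G_4)$. For $(x_1,x_4)\in\NN(G_4^*)$ and $y\in T$, substituting $A_4=B_4X$ gives $x_1^*A_1y+x_4^*A_4B_1^*y=h(x_1,y)$. Hence $r(M)=\rho(W_4,T)+r(G_4)$ by Lemma \ref{border}. The four formulas follow.
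\end{proof}

\section{Conclusions}

Theorems \ref{main} and \ref{second} both follow from one lemma on Hermitian forms prescribed on two subspaces. The block matrices in their statements record the ranks and inertias of those parts of $A_1-B_1XB_1^*$ that the equations fix. The proof is constructive, and it explains the four terms in the minimal rank formula: one matrix minimizes both partial inertias, and each of the two minima is a maximum of two terms.

Two related questions lie outside this argument.
\begin{enumerate}
\item[(a)] We have not imposed the further condition that $X$ be positive semidefinite. For $B_4X=A_4$ this case is treated in \cite[Theorem 4.2]{T13}.
\item[(b)] Tian \cite{T13} asks for the corresponding formulas under three or more restrictions $B_jXB_j^*=A_j$. Three subspaces need not admit a common adapted basis as in (\ref{dec}), so that problem requires an additional idea.
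\end{enumerate}

\end{document}
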